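# How Faint Can a Keyword Be? Call-Response Matrices near the Kesten–Stigum Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The `pairGraphText` algorithm selects words by thresholding the call-response matrix $X^TLY$, which correlates two sets of text along the edges of a graph. We ask how weak a keyword can be and still be found when any function of the graph may replace $L$. We study a symmetric two-block model with $n$ nodes per side, bounded average degree, Gaussian text, a vocabulary of polynomial size, and known parameters. A growing number of keywords each have strength $\theta$.

Keyword entries of $X^TLY$ do not stand out from the noise when $\theta\ll n^{-1/4}$. At the Kesten–Stigum threshold, where the graph is too weak to be clustered, we show that a call-response matrix built from long non-backtracking walks finds all keywords in polynomial time once $\theta\ge n^{-1/3+\eta}$. For $n^{-1/2+\eta}\le\theta\le n^{-1/3-\eta}$, the problem is governed by a critical mass $D_*=n^{-2}\theta^{-6}$. If there are at least $n^\eta D_*$ keywords, they can be found in time $\exp(O(n^\eta D_*))$. For sufficiently large vocabularies we prove two converses. No estimator succeeds if there are fewer than $cD_*$ keywords. No sum of statistics that each read at most $cD_*$ words succeeds, whatever use they make of the graph. We also give the corresponding scales on both sides of the threshold.

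## 1. Introduction

Online discussion threads record both who responds to whom and what is said. Most of the vocabulary is unrelated to the camps in a discussion, so an analyst has to pick out the few words that matter. These keywords serve both to form clusters and to interpret them.

Zhang et al. (2018), building on Binkiewicz et al. (2017), select words with the **call-response matrix** $W=X^TLY$. Here $X$ holds the text of citizens, $Y$ holds the text of posts, and $L$ is a normalized adjacency matrix of the graph between them. Their algorithm, `pairGraphText`, keeps the large entries of $W$. Their consistency theorem bounds a mis-clustering rate. It does not say when the retained words are the right ones, or whether $L$ is the right matrix to put between $X$ and $Y$.

One related line of work studies text alone. Suppose that a keyword has mean $\pm\theta$ according to the camp, with unit noise, in $n$ documents. If the camps are known, it is visible down to $\theta\approx n^{-1/2}$. If they are unknown and the vocabulary is large, covariance thresholding reaches $\theta\approx n^{-1/4}$ (Krauthgamer et al., 2015; Deshpande and Montanari, 2016). Below that level, known algorithms search over groups of about $1/(n\theta^4)$ words, and low-degree lower bounds suggest that this is necessary (Ding et al., 2024; Löffler et al., 2022).

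A second line studies the graph alone. Two symmetric blocks in a sparse graph can be estimated better than chance exactly when the signal-to-noise ratio $\lambda$ exceeds the Kesten–Stigum threshold $\lambda=1$ (Massoulié, 2014; Mossel et al., 2015, 2018; Bordenave et al., 2018).

A third line combines the two sources. Deshpande et al. (2018) and Lu and Sen (2023) locate the clustering threshold when the covariate signal is dense. Le Minh (2027) studies parameter estimation at that threshold, with the graph uniformly subcritical. Fuchs-Kreiss and Levin (2025) test for dependence between a network and many covariates, and Crenshaw et al. (2026) select covariates in latent space models.

In this paper, we determine, up to arbitrarily small powers of $n$, (i) how weak a keyword a call-response matrix can find, and (ii) how many weaker keywords must be read together. We do this in the Gaussian two-block model of Section 2, and the lower bounds require a large vocabulary. At $\lambda=1$ the answers are $n^{-1/3}$ and $n^{-2}\theta^{-6}$. Both differ polynomially from the rates for text alone and for known camps.

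Section 2 gives the model and Section 3 the algorithms. Section 4 states their guarantees, and Section 5 states the lower bounds. Section 6 compares the rates and techniques with earlier work, and Section 7 discusses limitations. The proofs are in the supplementary material.

## 2. Background and key quantities

### 2.1 The model

We use a symmetric Gaussian case of the Node Contextualized Stochastic co-Blockmodel of Zhang et al. (2018).

**Definition 1.** There are $n$ citizens and $n$ posts, with independent uniform labels $z=(z_C,z_P)\in\{\pm1\}^n\times\{\pm1\}^n$. Given $z$, the entries $A_{ij}$, for citizen $i$ and post $j$, are independent Bernoulli variables with means
$$\frac dn(1+\epsilon z_iz_j).$$
Each side has $M$ words, and each word is a **keyword** independently with probability $\pi=k/M$. The document-term matrices are
$$X=z_C\mu^T+G,\qquad Y=z_P\nu^T+H .$$
The entries of $\mu,\nu\in\mathbb R^M$ are $\pm\theta$ on keywords, with independent uniform signs, and $0$ elsewhere. The entries of $G,H$ are independent standard Gaussians. The three collections $(z,A)$, $(\mu,\nu)$ and $(G,H)$ are independent.

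Write
$$\lambda=d\epsilon^2,\qquad \delta=\lambda-1,\qquad \delta_\pm=\max(\pm\delta,0).$$
Throughout, $d>1$ is fixed, $\epsilon>0$, and $\lambda$ stays in a compact subset of $(1/d,d)$. Also $k\to\infty$ and $k\le M\le n^{O(1)}$. The parameters $\epsilon,\theta,k,M$ may depend on $n$, and all parameters are known.

Constants $c,C>0$ may change from line to line. They depend only on these standing assumptions and on a fixed exponent $\eta$. "With high probability" means with probability $1-o(1)$. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ the Frobenius norm.

### 2.2 Call and response along single edges

Let $F$ be an $n\times n$ matrix computed from $A$. Given $A,z,\mu,\nu$, entry $(s,r)$ of $X^TFY$ has mean $\mu_s\nu_r\,z_C^TFz_P$ and standard deviation at least $\|F\|_F$. If $F$ is supported on the edges, as $L$ is, then Cauchy–Schwarz gives $|z_C^TFz_P|\le C\sqrt n\,\|F\|_F$ with high probability. So for $\theta\ll n^{-1/4}$, the mean of a keyword entry is $o(1)$ standard deviations.

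### 2.3 Two scales

Define the **reach** of the graph and the **critical mass** of keywords by
$$
\kappa=\begin{cases}\sqrt{n/|\delta|},&\delta\le -n^{-1/3},\\ n^{2/3},&|\delta|\le n^{-1/3},\\ n\delta,&\delta\ge n^{-1/3},\end{cases}
\qquad\qquad
D_*=\frac1{n^2\theta^6}+\frac{\delta_-}{n\theta^4}.
$$
Roughly, pairs of words suffice when $\theta^2>1/\kappa$. When $1/n<\theta^2<1/\kappa$, groups of $D_*$ words are needed.

## 3. Keyword selection with long walks

### 3.1 The walk matrix

Give each edge of the complete bipartite graph the weight $w_{ij}=(A_{ij}-d/n)/(d\epsilon)$. The weight $w(\gamma)$ of a walk is the product of the weights of its steps. Let $N_t(u,v)$ be the total weight of the non-backtracking walks of length $t$ from $u$ to $v$. For an integer $\ell\ge2$, define
$$F=\text{the citizen-by-post block of }\sum_{\ell<t\le2\ell}N_t .$$
A recursion on directed edges computes $F$ in time polynomial in $n$ and $\ell$. As in `pairGraphText`, the map $T_\omega$ keeps the entries larger than $\omega$ and sets the rest to zero.

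**Algorithm 1.** Input: $A,X,Y,\ell$.

1. Compute $W=X^TFY$ and set $\omega=\theta^2n\ell/8$.
2. Output the words that index nonzero rows or columns of $T_\omega(W)$.

### 3.2 Searching over groups of words

**Algorithm 2.** Input: $A,X,Y,\ell$ and a group size $D$.

1. Obtain $F'$ by deleting from the singular value decomposition of $F$ all terms with singular value above $\ell^2\log^3n$.
2. Form $X^\pm=X\pm G'$ and $Y^\pm=Y\pm H'$, where $G',H'$ are fresh standard Gaussian matrices.
3. Maximize $(X^+a)^TF'(Y^+b)$ over $a,b\in\{0,\pm1\}^M$ with exactly $D$ nonzero entries each.
4. Let $\hat z_C$ and $\hat z_P$ be the unit vectors along $F'Y^+b$ and $F'^TX^+a$.
5. Output the words $s$ with $|X^-_{\cdot s}\cdot\hat z_C|>\log n$ and the words $r$ with $|Y^-_{\cdot r}\cdot\hat z_P|>\log n$.

## 4. Statistical consistency of keyword selection

The analysis has three steps.

1. Stop each walk when it first creates too many cycles, or two cycles close together.
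2. Bound second moments for walks up to the stopping time, and control everything after it by a renewal equation.
3. Apply Gaussian concentration to the text.

The first two steps give the following estimate.

**Proposition 1.** *Fix $\eta\in(0,1/3)$. If $2\le\ell\le n^{1/3-\eta}$ and $\ell\delta_-\le2$, then with high probability*
$$z_C^TFz_P\ge \frac{n\ell}4,\qquad \|Fz_P\|+\|F^Tz_C\|\le\sqrt{n\ell^3}\,\log n,\qquad \|F\|_F\le\big(\sqrt{n\ell}\,\lambda^{-\ell/2}+\ell^2\big)\log n .$$

**Theorem 1.** *Fix $\eta\in(0,1/3)$ and suppose that $\theta^2\ge n^\eta/\kappa$. Take*
$$\ell=\big\lfloor\min\{n^{1/3-\eta/2},\ 2/\delta_-,\ (\log n)^2/\delta_+\}\big\rfloor ,$$
*with $1/0=\infty$. Then Algorithm 1 runs in polynomial time and, with high probability, outputs exactly the keywords.*

**Theorem 2.** *Fix $\eta\in(0,1/3)$ and suppose that $\theta^2\ge n^{\eta-1}$ and $k\ge n^\eta(1+D_*)$. For suitable $\ell$ and $D$ and large $n$, Algorithm 2 runs in time $\exp(n^\eta(1+D_*))$. With high probability it outputs exactly the keywords.*

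## 5. Limits of keyword selection

Let $\xi$ indicate whether a given word is a keyword. The estimator that always answers $0$ has mean squared error $\pi$.

**Definition 2.** An estimator has **word-degree** at most $D$ if it is a sum of square-integrable functions, each depending on $A$ and on at most $D$ columns of $(X,Y)$.

The dependence on the graph is unrestricted. The class contains all polynomials of degree $D$ in the text whose coefficients are functions of $A$. For any $F=F(A)$ and any deterministic $\omega$, the entries of $T_\omega(X^TFY)$ have word-degree at most 2. So do the entries of the similarity matrix $L+hXT_\omega(X^TFY)Y^T$ for deterministic $h$.

The lower bounds rest on a tail estimate for the graph. Let $\langle\cdot\rangle$ average over independent draws $z,z'$ from the posterior given $A$. Put
$$R_C=z_C\cdot z_C',\qquad R_P=z_P\cdot z_P',\qquad \Lambda(t)=\frac{nt^2}{\sqrt t+\delta_-}.$$

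**Proposition 2.** *For each $t\in(0,1]$, with probability at least $1-3/n$, both $R=R_C$ and $R=R_P$ satisfy*
$$\log\langle\cosh tR\rangle\le C\big(\log n+n\delta_+^3+\Lambda(t)\big).$$

**Theorem 3.** *There is $c>0$ with the following property. Suppose that*
$$\frac1n\le\theta^2\le \frac{c}{\kappa\sqrt{\log n}} .$$
*Then $\mathbb E(f-\xi)^2\ge(1-o(1))\pi$ in each of these cases:*

*(a) $f$ has word-degree at most $D$, where $1\le D\le cD_*$ and $M\ge Dk^2$;*

*(b) $f$ is any function of $(A,X,Y)$, $k\le cD_*$, and $k^2=o(M)$.*

**Remark.** Part (b) rules out exact selection by any method. An exact selector, made to output nothing when its output exceeds $3k$ words, would make $o(k)$ errors in expectation. Part (a) is sharp within its class up to a factor $n^{\eta}\sqrt{\log n}$ in $\theta^2$, since under the assumptions of Theorem 1 an estimator of word-degree 2 has error $o(\pi)$. This is shown in Part 2 of the supplement.

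## 6. Comparison analysis

### 6.1 Comparison of rates

The table omits constants and arbitrarily small powers of $n$.

| Graph | Faintest $\theta$ for Algorithm 1 | Largest $k$ for Algorithm 1 if $k\theta^2=1$ | Critical mass for fainter keywords |
|---|---|---|---|
| fixed $\lambda<1$ | $n^{-1/4}$ | $n^{1/2}$ | $n^{-1}\theta^{-4}$ |
| $\lambda=1$ | $n^{-1/3}$ | $n^{2/3}$ | $n^{-2}\theta^{-6}$ |
| fixed $\lambda>1$ | $n^{-1/2}$ | $n$ | not applicable |

The first row agrees with the known rates for text alone, and the last with the rate for known labels. The formulas for $\kappa$ and $D_*$ describe the whole crossover. Just above the threshold, at $\delta=n^{-a}$ with $0<a<1/3$, the required group size jumps from 2 to about $n\delta^3$ as $\theta^2$ falls below $1/(n\delta)$.

For a concrete separation, take $\theta=n^{-0.3}$, $k=n^{0.1}$ and $M=n$. For each fixed $\lambda<1$, no estimator finds the keywords. At $\lambda=1$, Algorithm 1 finds all of them, although Proposition 2 shows that the posterior overlap given the graph is still $o(n)$.

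### 6.2 Comparison of techniques

Walk statistics for block models come from the works cited in the introduction, which use logarithmic lengths. Tangles appear in Friedman (2008) and Bordenave et al. (2018). Feldheim and Sodin (2010) count non-backtracking diagrams at length $n^{1/3}$ for dense random matrices. Stopping an expansion once it becomes too complex is a device of Erdős and Yau (2000). The search over groups follows Ding et al. (2024).

The form of $\kappa$ is suggested by information percolation (Polyanskiy and Wu, 2020), whose constant is not sharp for this model at bounded degree. We instead reveal random labels, as in Montanari (2008), and derive a differential inequality for a fractional moment, in the spirit of Aizenman and Barsky (1987). The passage to overlaps uses an induction modeled on Samorodnitsky (2020). Word-degree is a variant of coordinate degree (Kunisky, 2025), and Theorem 3(a) adapts the cumulant method of Schramm and Wein (2022).

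## 7. Discussion

A graph that is too weak to cluster can still improve keyword selection polynomially. To obtain the gain, calls and responses must be correlated along long walks.

The results leave gaps of $n^\eta$, and they assume two symmetric blocks, sides of equal size, and independent Gaussian noise. Real word counts are sparse and correlated, and we have not tested the algorithms on data. Theorem 3(a) is evidence that the running time of Algorithm 2 is nearly optimal. It is not a lower bound for all algorithms.

## Supplementary material

Notation introduced within a part is local to that part.

### Part 1. Proof of Proposition 1

The **trace** of a walk is the graph formed by its vertices and edges. The **rank** of a connected graph $U$ is $e(U)-v(U)+1$. Write $z_T=\prod_{v\in T}z_v$, $\rho=d/n$, and $\beta=1/(d\epsilon)=(d\lambda)^{-1/2}$. The number $\beta$ is bounded away from $0$ and $1$.

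**Moments.** For $m\ge1$ we have $\mathbb E[w_{ij}^m\mid z]=\rho\beta^m(a_m+b_mz_iz_j)$, where
$$a_m=(1-\rho)^m-(1-\rho)(-\rho)^{m-1},\qquad b_m=\epsilon\big[(1-\rho)^m-(-\rho)^m\big].$$
These coefficients lie in $[0,1]$ when $\rho\le1/2$, and $a_1=0$, $b_1=\epsilon$.

Let $U$ be connected with rank $g$ and edge multiplicities $m_e\ge1$. Expand the product over edges and average over $z$. At most $2^g$ edge sets have $T$ as their set of odd-degree vertices. Since $\rho\beta\epsilon=1/n$ and $\rho\beta^2=1/(n\lambda)$,
$$0\le \mathbb E\Big[z_T\prod_{e\in U}w_e^{m_e}\Big]\le 2^g\,n^{-e(U)}\prod_{e:\,m_e\ge2}\lambda^{-1}\beta^{m_e-2}.\tag{1}$$
Our walks have length at most $2\ell$. The condition $\ell\delta_-\le2$ therefore bounds the total power of $\lambda^{-1}$ by a constant.

**Stopping.** Let $K=\lceil1/\eta\rceil$. Choose a constant integer $r_0$ with $24K\beta^{r_0}\le1-\beta$, and set $r_1=3Kr_0$. A **tangle** is a connected graph with at most $r_1$ edges and rank at least 2. A non-backtracking walk is **good** if its trace has rank less than $K$ and contains no tangle.

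Every other non-backtracking walk has a shortest prefix that is not good. The last step of this prefix uses a new edge and closes a cycle. A **stopped walk** is such a prefix followed by $j\ge0$ further steps back and forth along its last edge. Its sign is $(-1)^j$.

Let $G_t$ be the matrix of total weights of good walks of length $t$. Let $E_t$ be the matrix of total signed weights of stopped walks of length $t$. We claim that
$$N_t=G_t+\sum_{i=1}^tE_iN_{t-i}.\tag{2}$$
To see this, let the row vector $N_t^{u\to v}$ sum the non-backtracking walks of length $t$ from $v$ that do not begin by stepping to $u$. Then $N_t^{u\to v}=N_t(v,\cdot)-w_{uv}N_{t-1}^{v\to u}$, with the last term absent when $t=0$. Split each walk that is not good at its shortest such prefix, and iterate this identity on the remainder. This gives (2).

**Counting.** Mark at most $q$ vertices of a connected graph of rank $g$, including all its leaves, where $q\ge2$. Suppress the unmarked vertices of degree 2. We call the resulting multigraph the **kernel**, and call the paths corresponding to its edges **segments**. If the kernel has $b\ge1$ edges and $v=b-g+1$ vertices, then $2b\ge3v-2q$. Hence
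$$b\le3g+2q-3.\tag{3}$$

For a walk that uses each edge $e$ a total of $m_e$ times, put $x(\gamma)=\sum_e(m_e-2)_+$.

**Lemma 1.** *The sum of $\beta^{x(\gamma)}$ over good or stopped walks with a given trace and given endpoints is at most $C$.*

*Proof.* Consider good walks and mark their endpoints. By (3) the trace has at most $3K$ segments, and a walk crosses each segment that it enters. Call a segment long if it has at least $r_0$ edges.

The other segments have at most $r_1$ edges in total, so each component of their union has rank at most 1. In such a component, two given vertices are joined by at most two non-backtracking walks of any given length.

A walk consists of $J$ crossings of long segments, which can be chosen in at most $(6K)^J$ ways, and $J+1$ connecting walks in the remaining graph. The endpoints of the connecting walks are then determined. If their total length is $y$, then $x(\gamma)\ge r_0J+y-4r_1$. The sum is therefore at most
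$$\beta^{-4r_1}\sum_{J\ge0}(6K\beta^{r_0})^J\Big(\frac2{1-\beta}\Big)^{J+1}\le C .$$

The trace of a stopped walk has rank at most $K$ and at most one leaf, so its degrees are bounded. There are thus boundedly many choices for the last edge and its first direction. The part before this edge is a good walk with known trace and endpoints. The last edge contributes $\sum_{j\ge0}\beta^{(j-1)_+}\le C$. ∎

**Lemma 2.** *Consider pairs of good or stopped walks, each of length at most $2\ell$, whose union is connected with rank $g$.*

*(a) Let $q\in\{2,3,4\}$. The sum of the right side of (1) over pairs with at most $q$ distinct endpoints is at most $C^{g+1}n\,\ell^{2q-3}(\ell^3/n)^g$.*

*(b) Restrict to pairs of stopped walks with a common start and a common end, the first of which contains a tangle. Then $g\ge2$, and the sum is at most $C^{g+1}(\ell/n)(\ell^3/n)^{g-2}$.*

*Proof.* (a) Mark the endpoints in the union $U$, and fix the number $b\ge g$ of segments. Choosing a spanning tree and then $g$ further edges shows that there are at most
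$$4^b\binom{v^2+g}{g}\le C^{g+1}g!$$
kernels. The marks can be placed in $C^{g+1}$ ways. The segment lengths can be chosen in at most $\binom{4\ell}{b}\le(4\ell)^b/b!$ ways. Each trace is a union of segments, which leaves at most $4^b$ choices for the two traces.

There are at most $2n^{v(U)}$ embeddings, and $n^{v(U)-e(U)}=n^{1-g}$. The exponent of $\beta$ in (1) is at least $x(\gamma)+x(\gamma')$, so Lemma 1 bounds the remaining sum by a constant. Now sum over $b$, using $g!\le b!$ and (3).

(b) Prune the leaves of the tangle, and call the result $T$. It contains the last edge of the first walk, because the part before that edge is good. So $T$ contains the common end, and it is a union of segments of $U$.

Contracting $T$ in the kernel leaves a multigraph of rank at most $g-2$ in which at most two vertices have degree below 3. By the count in (3), the number $b'$ of segments outside $T$ is at most $3(g-2)+1$. The segments in $T$ and their lengths can be chosen in $C^{g+1}$ ways. The other lengths can be chosen in at most $(4\ell)^{b'}/b'!$ ways. Since $b'\ge g-r_1$, we have $g!/b'!\le C^{g+1}$. The rest of the count is as in (a). ∎

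**Good walks.** Pad $z_C$ and $z_P$ with zeros to vectors of length $2n$. Let $\bar G_t=\sum_{i\le t}G_i$ and $\bar N_t=\sum_{i\le t}N_i$. Since $\ell^3/n\le n^{-3\eta}$, the sums over $g$ in Lemma 2 are dominated by their first terms. Taking $q=2$ and $q=3$ gives, for $t\le2\ell$,
$$\mathbb E\|\bar G_t\|_F^2\le Cn\ell,\qquad \mathbb E\|\bar G_tz_P\|^2\le Cn\ell^3.\tag{4}$$

Put $B=\bar G_{2\ell}-\bar G_\ell$. In $\mathbb E\|B\|_F^2$, a pair of rank 0 consists of two copies of one path of length more than $\ell$. We use (1) directly for these pairs and Lemma 2 for the rest, obtaining
$$\mathbb E\|B\|_F^2\le C(n\ell\lambda^{-\ell}+\ell^4).\tag{5}$$

Each self-avoiding path from a citizen to a post, of length $t\in(\ell,2\ell]$, contributes $n^{-t}$ to $\mathbb E\,z_C^TBz_P$. All other contributions are nonnegative. There are at least $\ell/3$ odd values of $t$, each with at least $(n-t)^{t+1}$ such paths. Terms from vertex-disjoint walks are independent, so Lemma 2 with $q=4$ bounds the variance. Thus
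$$\mathbb E\,z_C^TBz_P\ge(1-o(1))\frac{n\ell}3,\qquad \operatorname{Var}(z_C^TBz_P)\le Cn\ell^5=o(n^2\ell^2).\tag{6}$$

**The remaining walks.** A stopped walk has rank $K$ or contains a tangle. Lemma 2 therefore gives
$$\mathbb E\sum_{i\le2\ell}\|E_i\|_F^2\le Cn\ell(\ell^3/n)^K+C\ell/n\le C\ell/n .$$
In particular $\sum_{i\le2\ell}\|E_i\|=O_P(\ell/\sqrt n)$, which is below $1/2$ with high probability.

For a matrix $S$, let $|S|$ denote either $\|S\|_F$ or $\|Sz_P\|$. In both cases $|E_iS|\le\|E_i\|\,|S|$. Summing (2) gives $\bar N_t=\bar G_t+\sum_iE_i\bar N_{t-i}$. Young's convolution inequality then yields $\sum_{t\le2\ell}|\bar N_t|^2\le4\sum_{t\le2\ell}|\bar G_t|^2$. By Cauchy–Schwarz, for $t\le 2\ell$,
$$|\bar N_t-\bar G_t|\le2\Big(\sum_{i\le2\ell}\|E_i\|^2\Big)^{1/2}\Big(\sum_{i\le2\ell}|\bar G_i|^2\Big)^{1/2}.$$
By (4), this is $O_P(\ell^{3/2})$ in the first case and $O_P(\ell^{5/2})$ in the second. The resulting error in $z_C^TFz_P$ is $O_P(\sqrt n\,\ell^{5/2})=o_P(n\ell)$.

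Proposition 1 now follows from (4)–(6) by Markov's and Chebyshev's inequalities. The bound for $F^Tz_C$ follows by symmetry between the two sides. ∎

### Part 2. Proofs of Theorems 1 and 2

Let $g,g'$ be independent standard Gaussian vectors, $S$ a fixed matrix, and $u\ge1$. By the Hanson–Wright inequality (Rudelson and Vershynin, 2013) and Gaussian concentration, each of
$$|g^TSg'|\le C(\sqrt u\,\|S\|_F+u\|S\|),\qquad \|Sg\|\le\|S\|_F+\sqrt{2u}\,\|S\|\tag{7}$$
fails with probability at most $2e^{-u}$. Write $\Gamma=\theta^2n\ell$.

**Proof of Theorem 1.** The definitions give $\kappa\ell\le n\log^2n$. We also claim that
$$\kappa\le Cn^{3\eta/4}(\log n)^2\sqrt{n\ell}\,\lambda^{\ell/2}.$$
Note that $\lambda^{\ell/2}\ge c$, and consider which term attains the minimum defining $\ell$.

- If it is the first, then $\kappa\le n^{2/3+\eta/2}\log^2n$ and $\sqrt{n\ell}\ge cn^{2/3-\eta/4}$.
- If it is the second, then $\kappa\le\sqrt{n\ell}$.
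- If it is the third, then $\lambda^{\ell/2}\ge\exp(c\log^2n)$.

This proves the claim. Together with $\theta^2\ge n^\eta/\kappa$ and Proposition 1, the two bounds on $\kappa$ give, with high probability,
$$\|F\|_F+\theta\|Fz_P\|+\theta\|F^Tz_C\|\le n^{-\eta/5}\Gamma.\tag{8}$$

Now expand
$$W_{sr}=\mu_s\nu_r\,z_C^TFz_P+\mu_s\,z_C^TFH_{\cdot r}+\nu_r\,G_{\cdot s}^TFz_P+G_{\cdot s}^TFH_{\cdot r}.$$
By (7) with $u=C\log n$ and (8), the last three terms are $o(\Gamma)$ for all $s,r$ simultaneously. Hence $W_{sr}>\Gamma/8$ exactly when $\mu_s\nu_r>0$. Since $k\to\infty$, both signs occur on both sides with high probability. So the nonzero rows and columns of $T_\omega(W)$ are exactly the keywords. ∎

For the remark after Theorem 3, let the given word be citizen-word 1 and set
$$f=\frac1k\sum_r\mathbf 1\big\{|W_{1r}|>\log n\cdot\max(\|FY_{\cdot r}\|,\|F^TX_{\cdot1}\|)\big\}.$$
If either word of a pair is not a keyword, its indicator equals 1 with probability at most $2e^{-(\log n)^2/2}$. By (7) and (8), the indicators of all keyword pairs equal 1 with high probability, also conditionally on $\xi=1$. The number of post keywords divided by $k$ tends to 1 in $L^2$. Hence $\mathbb E(f-\xi)^2=o(\pi)$.

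**Proof of Theorem 2.** Put $\zeta=\eta/3$ and
$$\ell=\big\lfloor\min\{n^{1/3-\zeta},\ 2/\delta_-,\ n^{1-\zeta}\theta^2\}\big\rfloor,\qquad D=\Big\lceil\frac{n^\zeta}{n\ell\theta^4}\Big\rceil .$$
Since $n^{-4/3}\theta^{-4}\le1+D_*$, we have $D\le Cn^{2\zeta}(1+D_*)=o(k)$. So each side has at least $D$ keywords with high probability. The running time $(2M)^{2D}n^{O(1)}$ is as claimed. The choices of $\ell$ and $D$ also give
$$\max\big\{\sqrt{n\ell/D},\ \ell^2,\ \theta\sqrt{n\ell^3}\big\}\le n^{-\zeta/2}\Gamma.\tag{9}$$

Passing from $F$ to $F'$ does not increase the norms in Proposition 1. Cauchy–Schwarz in the singular bases gives
$$|z_C^T(F-F')z_P|\le\frac{\|F^Tz_C\|\,\|Fz_P\|}{\ell^2\log^3n}\le\frac{n\ell}{\log n}.$$
So $z_C^TF'z_P\ge n\ell/5$ with high probability.

Write $\lesssim$ for inequalities up to powers of $\log n$. Then $\|F'\|_F\lesssim\sqrt{n\ell}$ and $\|F'\|\lesssim\ell^2$. We have
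$$X^+a=(\mu\cdot a)z_C+g_a,\qquad Y^+b=(\nu\cdot b)z_P+g'_b,$$
where $g_a$ and $g'_b$ are independent $N(0,2DI)$ vectors. Apply (7) with $u=CD\log n$, followed by (9). With high probability, for all $a,b$,
$$|g_a^TF'g_b'|\lesssim D^2n^{-\zeta/2}\Gamma,\qquad \theta|g_a^TF'z_P|+\theta|z_C^TF'g_b'|+\|F'g_b'\|\lesssim Dn^{-\zeta/2}\Gamma .$$

Thus the objective in Step 3 equals $(\mu\cdot a)(\nu\cdot b)\,z_C^TF'z_P+o(D^2\Gamma)$, uniformly in $a,b$. The numbers $|\mu\cdot a|$ and $|\nu\cdot b|$ are at most $D\theta$, and some pair has $\mu\cdot a=\nu\cdot b=D\theta$. So the maximizer satisfies $|\nu\cdot b|\ge D\theta/2$. Consequently
$$\theta\,|z_C^TF'Y^+b|\ge D\Gamma/20,\qquad \|F'Y^+b\|\lesssim Dn^{-\zeta/2}\Gamma ,$$
which gives $\theta|z_C\cdot\hat z_C|\ge n^{\zeta/3}$.

The noise in $X^-$ is independent of everything used so far. Conditionally, $X^-_{\cdot s}\cdot\hat z_C$ is therefore $N(\mu_s\,z_C\cdot\hat z_C,\,2)$. A union bound shows that Step 5 classifies all citizen-words correctly. The same argument applies to the other side. ∎

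### Part 3. Proof of Proposition 2

**Poisson experiments.** We first let the edges be Poisson counts with means $\rho(1+\epsilon z_iz_j)$, where $\rho=d/n$. At each node $v$ we add two counts with means $\frac h2(1\pm z_v)$. Their points are called **pins**. Each pin carries the corresponding sign and so reveals $z_v$.

More generally, an experiment is a family of conditionally independent Poisson counts with means of the form $r(1+u\,\chi(z))$, where $|u|\le1$ and $\chi(z)=\pm1$. Under the reference law $Q$, the counts are independent with means $r$. Let $Z$ be the likelihood ratio with respect to $Q$, averaged over $z$. In this part, $\langle\cdot\rangle$ denotes the posterior average in the experiment at hand, and $m_v=\langle z_v\rangle$. Terms with $Z=0$ are read as zero.

Let $p=1+\alpha$ with $0<\alpha\le1/8$. Until $\alpha$ is fixed in the proof of Lemma 4, constants do not depend on it. They are uniform for $(d,\epsilon)$ in compact subsets of $(0,\infty)\times(0,1)$. Define
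$$\psi(x)=(1+x)^p-1-px,\qquad \varphi(x)=\tfrac12\big(\psi(x)+\psi(-x)\big).$$
The power series of $\varphi$ is even, starts at $x^2$, and has nonnegative coefficients. Also $\varphi(1)=2^\alpha-1\le\alpha$. Hence, on $(-1,1)$,
$$\varphi(\epsilon x)\le\epsilon^2\varphi(x),\qquad \tfrac\alpha2x^2\le\varphi(x)\le\alpha x^2,\qquad \varphi''\ge\alpha,\qquad \varphi'^2\le2\varphi\varphi''.\tag{10}$$
The last inequality is Cauchy–Schwarz applied to the series. Differentiating in the rate of one count gives
$$\partial_r\,\mathbb E_QZ^p=\mathbb E_Q\big[Z^p\psi(u\langle\chi\rangle)\big].\tag{11}$$

A **garbling** is a random transformation of the data that does not use $z$. It is applied under the reference law as well.

**Lemma 3.** *Let $\Phi_v=Z^p\varphi(m_v)$. Garbling cannot increase the $Q$-expectation of $Z^p$, of $\Phi_v$, or of $C\Phi_v-Z^p\psi(\pm\epsilon m_v)$.*

*Proof.* Garbling replaces $(Z,Zm_v)$ by a conditional expectation under $Q$. So it suffices to show convexity in this pair. For $Z^pf(m)$, the Hessian form in the direction $(Zx,\,Z(mx+y))$ is $Z^p$ times
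$$\mathcal H_f=p\alpha fx^2+2\alpha f'xy+f''y^2 .$$
For $f=\varphi$, (10) bounds the absolute value of the middle term by $\sqrt{2\alpha}\le\frac12$ times the sum of the other two. Hence $\mathcal H_\varphi\ge\frac\alpha4(\alpha m^2x^2+y^2)$.

For $f(m)=\psi(\pm\epsilon m)$, we have $f\le C\alpha m^2$, $|f'|\le C\alpha|m|$ and $f''\le C\alpha$. So $\mathcal H_f\le C\mathcal H_\varphi$. ∎

Let $\Xi(h)=\mathbb E_QZ^p$ for the graph with pins at rate $h$.

**Lemma 4.** *There is a constant $\alpha>0$ such that, for $0<h_0\le1$,*
$$\log\frac{\Xi(h_0)}{\Xi(0)}\le C\big(1+nh_0\delta_++\Lambda(h_0)\big).$$

*Proof.* By symmetry, $a(h)=\mathbb E_Q\Phi_v$ is the same for all $2n$ nodes. By Lemma 3 it is nondecreasing. Put $y(h)=a(h)/(\alpha\Xi(h))\in[0,1]$, and set $a=y=0$ at negative arguments. By (11),
$$(\log\Xi)'=2n\alpha y.\tag{12}$$
Let $\tau=2\rho$ and
$$\Delta(h)=\frac{a(h+\tau)-a(h-\tau)}{\alpha\,\Xi(h)}\ge0 .$$
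We will show that
$$c\,y(h)^2\le\delta\,y(h)+C\Delta(h)+Ch.\tag{13}$$
This is trivial for $h>1$, so let $h\le1$.

*Step 1: removing a citizen.* Fix a citizen $o$ and a post $j$. Consider three further experiments.

- In $\mathcal O_0$, the edges and pins of $o$ are removed.
- In $\mathcal O_1$, only the pins of $o$ are removed.
- In $\mathcal O_{\sigma,t}$, for $\sigma=\pm1$ and $t\in[0,1]$, we add to $\mathcal O_0$ one count with mean $t\rho(1+\epsilon\sigma z_{j'})$ for each post $j'$.

Subscripts on $Z$, $\Xi$ and $\mathbb E$ refer to these experiments, with expectations taken under $Q$. Let $a_0(h)=\mathbb E_0\Phi_j\le a(h)$.

In $\mathcal O_1$, the quantity $Z_1(1+\sigma m_o)$ is the likelihood ratio of $\mathcal O_{\sigma,1}$. Therefore $\mathbb E_1\Phi_o=\frac12\sum_\sigma\Xi_{\sigma,1}-\Xi_1$. If $o$ has $J$ pins, then $Z\le2^JZ_1$, with equality when $J=0$. Since $\mathbb E[4^J;J\ge1]\le Ch$, we get
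$$a(h)\le\Big(\tfrac12\sum_\sigma\Xi_{\sigma,1}-\Xi_0\Big)-(\Xi_1-\Xi_0)+C\alpha h\,\Xi(h).\tag{14}$$

*Step 2: the first term.* The experiment $\mathcal O_{\sigma,t}$ at pin rate $h$ is a garbling of $\mathcal O_0$ at rate $h+\tau$. Indeed, keep each additional pin of sign $\pm$ with probability $t(1\pm\epsilon\sigma)/2$, and forget its sign. So
$$\mathbb E_{\sigma,t}\Phi_j\le a_0(h+\tau)\le a(h+\tau).\tag{15}$$
By (11), Lemma 3, (15) and (10),
$$
\begin{aligned}
\tfrac12\sum_\sigma\Xi_{\sigma,1}-\Xi_0&=\frac d2\sum_\sigma\int_0^1\mathbb E_{\sigma,t}\big[Z^p\psi(\epsilon\sigma m_j)\big]\,dt\\
&\le d\,\mathbb E_0\big[Z^p\varphi(\epsilon m_j)\big]+C\big(a(h+\tau)-a_0(h)\big)\\
&\le\lambda\,a(h)+C\big(a(h+\tau)-a_0(h)\big).
\end{aligned}\tag{16}
$$

We also need a lower bound on $a_0$. Suppose $h\ge\tau$, and split the pair $(Z,Zm_j)$ of the full experiment at rate $h-\tau$ according to $z_o=\sigma$. Each part is the corresponding pair for $\mathcal O_{\sigma,1}$, multiplied by the likelihood ratio of the pins at $o$. That factor is independent under $Q$, and its $p$th moment is at most $e^{\alpha h}$. Convexity and (15) give $a(h-\tau)\le e^{\alpha h}a_0(h)$. Hence
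$$a_0(h)\ge a(h-\tau)-C\alpha h\,\Xi(h),\tag{17}$$
which is trivially true also when $h<\tau$.

*Step 3: the second term.* Given the data of $\mathcal O_0$, the ratio $Z_1/Z_0$ has $Q$-mean 1. Thus
$$\Xi_1-\Xi_0=\mathbb E_Q\big[Z_0^p\,\psi(Z_1/Z_0-1)\big].$$
Use the posterior of $\mathcal O_0$. Let $m$ be the vector of posterior means of the posts, $\bar m$ its average, and $q=\|m\|^2/n$. Put $U=\rho\epsilon\sum_{j'}z_{j'}$, with the sum over posts.

If $o$ has no edge, then
$$Z_1/Z_0-1=\langle\cosh U\rangle-1\ge c\,\bar m^2.$$
If $o$ has exactly two edges, their ends $j_1,j_2$ are independent and uniform under $Q$. In that case $Z_1/Z_0-1$ equals
$$S_{j_1j_2}=\big\langle(1+\epsilon^2z_{j_1}z_{j_2})\cosh U-\epsilon(z_{j_1}+z_{j_2})\sinh U\big\rangle-1 .$$
Let $\Pi$ be the projection orthogonal to the constant vector. Then
$$\Pi S\Pi=\epsilon^2\,\Pi\langle z_Pz_P^T\cosh U\rangle\Pi\succeq\epsilon^2\,\Pi mm^T\Pi ,$$
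so $\|S\|_F/n\ge\epsilon^2(q-\bar m^2)$.

Both cases have $Q$-probability at least $c$. In both, $Z_1/Z_0\le4e^d$, and on this range $\psi(x)\ge c\alpha x^2$. Moreover $\psi\ge0$ everywhere and $\bar m^4+(q-\bar m^2)^2\ge q^2/2$. By Cauchy–Schwarz and (10),
$$\Xi_1-\Xi_0\ge c\alpha\,\mathbb E_0[Z^pq^2]\ge c\alpha\,\frac{(\mathbb E_0[Z^pq])^2}{\Xi_0}\ge\frac{c\,a_0(h)^2}{\alpha\,\Xi(h)}.\tag{18}$$

Put $y_0=a_0/(\alpha\Xi)$. By (17), $0\le y-y_0\le\Delta+Ch$, so $y^2\le y_0^2+2\Delta+Ch$. Substituting (16)–(18) into (14) and dividing by $\alpha\Xi$ proves (13).

*Step 4: integration.* Let $\bar y(h)=\tau^{-1}\int_{h-\tau}^{h+\tau}y$. Since $n\tau=2d$, equation (12) gives
$$\Delta(h)\le y(h+\tau)-y(h-\tau)+C\alpha\,\bar y(h)\big(y(h+\tau)+y(h-\tau)\big).$$
For $h_0<\tau$ the lemma follows directly from (12). For $h_0\ge\tau$, let
$$Y_i=\frac1{h_0}\int_0^\infty e^{-h/h_0}y(h)^i\,dh,\qquad i=1,2.$$
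A shift by at most $\tau$ changes the weight by a factor $1+O(\tau/h_0)$. Integrate (13) against this weight, and use Cauchy–Schwarz on the quadratic terms. This gives
$$cY_2\le\Big(\delta+\frac C{nh_0}\Big)Y_1+C\alpha Y_2+Ch_0 .$$
Fix $\alpha$ so that $C\alpha\le c/2$. Since $Y_2\ge Y_1^2$, either $Y_1\le C(\delta_++1/(nh_0))$, or $cY_1^2+\delta_-Y_1\le Ch_0$. In both cases
$$Y_1\le C\Big(\delta_++\frac1{nh_0}+\frac{h_0}{\sqrt{h_0}+\delta_-}\Big).$$
Finally, (12) gives $\log(\Xi(h_0)/\Xi(0))\le2e\,n\alpha h_0Y_1$. ∎

**Lemma 5.** *Let $A$ be any function of the edge counts, with likelihood ratio $Z_A$ and posterior average $\langle\cdot\rangle$. For $0<h\le1$, $t=\alpha h/4$, and $R\in\{R_C,R_P\}$,*
$$\mathbb E_Q\big[Z_A^p\,\langle\cosh tR\rangle^{p/2}\big]\le e^{nt^2}\,\Xi(h).$$

*Proof.* For $w\in[0,1]^{2n}$, let
$$\mathcal G(w)=\sum_T\langle z_T\rangle^2\prod_{v\in T}w_v=\Big\langle\prod_v(1+w_vz_vz_v')\Big\rangle .$$
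Garble the data by keeping only $A$, the set $S$ of pinned nodes, and the sign $\sigma_v$ of one random pin at each $v\in S$. Under $Q$ these signs are independent and uniform. The likelihood ratio becomes $Z_Af_S(\sigma)$, where $f_S(\sigma)=\sum_{T\subset S}\langle z_T\rangle\sigma_T$.

Bonami's (1970) inequality states that $\sum_T\alpha^{|T|}\hat f(T)^2\le\|f\|_{1+\alpha}^2$ for functions on the cube. With Lemma 3 it gives
$$\Xi(h)\ge\mathbb E_Q\big[Z_A^p\,\mathcal G(\alpha\mathbf 1_S)^{p/2}\big].$$

The two formulas for $\mathcal G$ show that, as a function of one coordinate, it is a positive multiple of $1+xw_v$ with $x\in[0,1]$. Each node lies in $S$ independently with probability $1-e^{-h}$, and
$$(1-e^{-h})\log(1+\alpha x)\ge tx\ge\log(1+tx).$$
Applying this to one coordinate at a time gives $\mathbb E_S\log\mathcal G(\alpha\mathbf 1_S)\ge\log\mathcal G(t\mathbf 1)$. By Jensen's inequality, $\Xi(h)\ge\mathbb E_Q[Z_A^p\,\mathcal G(t\mathbf 1)^{p/2}]$. Finally, expanding $e^{\pm tR}$ as a product over nodes shows that $\langle\cosh tR\rangle\le(\cosh t)^n\,\mathcal G(t\mathbf 1)$. ∎

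**Lemma 6.** $\log\Xi(0)\le C(\log n+n\delta_+^3)$.

*Proof.* For two independent uniform labelings, $\mathbb E_QZ^2=\mathbb E\exp(\lambda R_CR_P/n)$. The overlaps are then independent. Each takes $n+1$ values, and takes the value $r$ with probability at most $e^{-r^2/(2n)}$. If $\lambda\le1$, then $\lambda R_CR_P\le(R_C^2+R_P^2)/2$. Hence $\Xi(0)\le(\mathbb E_QZ^2)^{p/2}\le(n+1)^2$.

If $\lambda>1$, keep $\epsilon$ fixed and raise the degree from $\epsilon^{-2}$ to $d$. Let $h=1/\max(n^{2/3},n\delta)$ and $t=\alpha h/4$. Along the whole interval, Lemma 4 gives $\Xi(h)\le C\Xi(0)$. Since $x\mapsto\cosh\sqrt x$ is convex, $t^2\langle R^2\rangle\le C\langle\cosh tR\rangle^{p/2}$. Lemma 5 therefore gives $\mathbb E_Q[Z^p\langle R^2\rangle]\le Ch^{-2}\,\Xi(0)$.

We have $\sum_{i,j}\langle z_iz_j\rangle^2=\langle R_CR_P\rangle$, where the sum is over citizens $i$ and posts $j$. So by (11), the derivative of $\log\Xi(0)$ in the degree is at most $C/(nh^2)$. The interval has length at most $d\delta$, and $\delta/(nh^2)\le1+n\delta^3$. ∎

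**Conclusion.** The Bernoulli graph is obtained by replacing each Poisson count by its indicator of being positive, if we use Poisson parameters $d',\epsilon'$ with
$$1-e^{-d'(1\pm\epsilon')/n}=d(1\pm\epsilon)/n .$$
This changes $\delta$ by $O(1/n)$, which affects only the constants when $t\ge1/n$. The proposition is trivial for $t<1/n$ and for $t>\alpha/4$, because $|R|\le n$.

For the remaining $t$, put $h=4t/\alpha$. Under the true law, Lemma 5 reads
$$\mathbb E\big[Z_A^\alpha\langle\cosh tR\rangle^{p/2}\big]\le e^{nt^2}\Xi(h).$$
Also $\mathbb P(Z_A<1/n)\le1/n$. By Markov's inequality, with probability at least $1-3/n$ both overlaps satisfy $\langle\cosh tR\rangle^{p/2}\le n^2e^{nt^2}\Xi(h)$. Now apply Lemmas 4 and 6, together with $nt^2\le2\Lambda(t)$ and $nh\delta_+\le n\delta_+^3+\Lambda(h)$. ∎

### Part 4. Proof of Theorem 3

**A moment bound.** Let $R_*=\max(|R_C|,|R_P|)$, $V=\cosh(\theta^2R_*)-1$ and $v=1/200$. Choose a constant $B$ with $\cosh x-1\le\frac v4e^{Bx}$ for all $x\ge0$. For a small constant $c_0$, let
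$$D_0=\lfloor c_0D_*\rfloor,\qquad t=BD_0\theta^2 .$$

Put $x=1/(n\theta^2)\le1$. Then $t\le Bc_0\,x(x+\delta_-)\le2Bc_0\le1$. Treating the cases $x\ge\delta_-$ and $x<\delta_-$ separately gives
$$\frac{\Lambda(t)}{D_0}=\frac Bx\cdot\frac t{\sqrt t+\delta_-}\le B\sqrt{2Bc_0}.$$
In each of the three cases defining $\kappa$, the upper bound on $\theta^2$ gives $D_*\ge(\log n+n\delta_+^3)/(2c^2)$, provided $c\le1$.

Choose $c_0$ small, and then $c\le c_0/6$ small. Proposition 2 then gives $\langle e^{tR_*}\rangle\le4^{D_0}$ with probability at least $1-3/n$. On this event $\langle V^{D_0}\rangle\le v^{D_0}$, so by Jensen's inequality
$$\langle V^j\rangle\le v^j\qquad\text{for all }0\le j\le D_0.\tag{19}$$
The event (19) depends only on $A$, and $\xi$ is independent of $A$. It therefore suffices to prove the theorem conditionally on $A$, uniformly over graphs satisfying (19).

**Notation.** Number the words $1,\dots,2M$, with $\xi$ referring to word 1. Let $x_s$ be the column of word $s$, and let $z^{(s)}$ be the label vector of its side. Let $\gamma$ denote standard Gaussian measure. Norms and inner products below are in $L^2(\gamma)$.

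Given $z$, a keyword column has density $1+u_s$ with respect to $\gamma$, where
$$u_s(x_s)=e^{-n\theta^2/2}\cosh(\theta\,z^{(s)}\cdot x_s)-1 .$$
For two labelings, the inner product of the corresponding functions $u_s$ is $\cosh(\theta^2z^{(s)}\cdot z'^{(s)})-1$, which lies in $[0,V]$.

Call a function of the columns in a set $S$ **centered** if it integrates to zero in each of them. Put $b_S=\pi^{|S|}\langle\prod_{s\in S}u_s\rangle$. This function is centered, and by (19)
$$\|b_S\|\le(\pi\sqrt v)^{|S|}\qquad\text{for }|S|\le D_0.$$

**Proof of (a).** The law of the text dominates a positive multiple of $\gamma$. So $f$ has a Hoeffding decomposition $f=\sum_{|S|\le D}f_S$ into centered functions in $L^2(\gamma)$. Let $b'_S=b_S$ if $1\in S$, and $b'_S=\pi b_S$ otherwise. Then
$$\mathbb E[f\xi]=\sum_S(f_S,b'_S).$$

Generate the text from an independent Gaussian array $g$ as follows. Set $x_s=g_s$ for words that are not keywords, and draw the keyword columns independently of $g$. Then
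$$\tilde f(g):=\mathbb E[f\mid g]=\sum_S\sum_{T\subset S}(1-\pi)^{|T|}\int f_S(g_T,x_{S\setminus T})\,b_{S\setminus T}(x_{S\setminus T})\,d\gamma(x_{S\setminus T}).$$
The term indexed by $T$ is centered in $g_T$. Define centered functions recursively by
$$\chi_S=b'_S-\sum_{T\subsetneq S}\chi_T\,b_{S\setminus T},$$
and let $\phi=\sum_{|T|\le D}(1-\pi)^{-|T|}\chi_T$. Centered functions of different sets are orthogonal, so
$$(\tilde f,\phi)=\sum_S\Big(f_S,\sum_{T\subset S}\chi_Tb_{S\setminus T}\Big)=\mathbb E[f\xi].$$
By Jensen's inequality $\mathbb Ef^2\ge\|\tilde f\|^2$. Therefore
$$\mathbb E(f-\xi)^2\ge\|\tilde f\|^2-2(\tilde f,\phi)+\pi\ge\pi-\|\phi\|^2 .$$

For $j\ge1$ we have $1+\sum_{i<j}\binom ji(i+1)^i\le1+(j+1)^j-j^j\le(j+1)^j$. Induction on $j=|S|$ then gives
$$\|\chi_S\|\le(j+1)^j(\pi\sqrt v)^j\,\pi^{\mathbf 1\{1\notin S\}} .$$
There are at most $(2eM/j)^j$ sets of size $j$, and a fraction $j/(2M)$ of them contain word 1. The assumption $M\ge Dk^2$ gives $jM\pi^2\le1$ for $j\le D$, and $\pi\le1/k\le1/2$. Thus
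$$\|\phi\|^2\le\pi^2+\sum_{j=1}^D\Big(\pi^2+\frac jM\Big)\big(32e\,v\,jM\pi^2\big)^j\le2\pi^2+\frac2M\le\frac{4\pi}k .$$
This is $o(\pi)$, which proves (a).

**Proof of (b).** Let $\mathcal K$ be the set of keywords. The density of the text with respect to $\gamma$ is
$$\mathcal L=\mathbb E_{\mathcal K}\Big\langle\prod_{s\in\mathcal K}(1+u_s)\Big\rangle .$$
Let $\mathcal L_1$ be the same expression conditioned on $1\in\mathcal K$. Since $D_0\ge3k$ and $k\to\infty$, restricting to $|\mathcal K|\le D_0$ changes each density by $o(1)$ in $L^1(\gamma)$.

Let $\mathcal K'$ be an independent copy of $\mathcal K$. By (19), the squared norm of the restricted version of $\mathcal L$ is at most
$$\mathbb E(1+v)^{|\mathcal K\cap\mathcal K'|}\le e^{2vk^2/M}=1+o(1).$$
For $\mathcal L_1$ the bound is larger by a factor $1+v$. Hence $\mathcal L\to1$ in $L^1(\gamma)$, and $\mathcal L_1$ is within $o(1)$ in $L^1(\gamma)$ of a function with bounded $L^2$ norm.

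The posterior mean of $\xi$ is $\hat\xi=\pi\mathcal L_1/\mathcal L\in[0,1]$. Since $\pi\to0$, it tends to 0 in $\gamma$-probability. Therefore
$$\mathbb E[\xi\hat\xi]=\pi\int\hat\xi\,\mathcal L_1\,d\gamma=o(\pi).$$
The smallest possible mean squared error is $\pi-\mathbb E[\xi\hat\xi]=(1-o(1))\pi$. ∎
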